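# Bandits with predicted context without exploring every action

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits in which the agent sees only a noisy prediction of the context. The chosen action depends on the prediction error, so classical measurement error corrections fail. The known general remedy, importance weighting, must try each of the $K$ actions. We show that this is unnecessary when the errors are Gaussian with known covariance, however large they are. For a $d$-dimensional reward model, adaptively chosen true contexts, a fixed noise level and any finite policy class $\Pi$, we obtain regret $\sqrt{d(d+\log|\Pi|)}\,T^{1/2+o(1)}$ whenever $\log K=T^{o(1)}$. No eigenvalue, margin or smoothness condition is needed. The main step shows that the winner's curse of every selection rule can be removed by a correction that is polylogarithmic in $K$ and independent of the context dimension. Moment information cannot replace the Gaussian assumption. There is a known error law, matching any prescribed number of Gaussian moments, that forces regret $\Omega(\min\{T,\sqrt{KT}\})$ even when $d=1$ and the reward model is known.

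## 1 Introduction

A linear reward model lets a bandit algorithm learn about actions it never takes. With exact features in $\mathbb R^d$, regret $\tilde{\mathcal O}(d\sqrt T)$ is achievable for any number of actions (Abbasi-Yadkori et al., 2011). In practice, the features of a user, a treatment or an item are often the output of a prediction model. Their error does not shrink as the bandit runs.

Guo, Xu and Murphy (2023) identified the central difficulty in this setting. An action selected from a noisy context is correlated with the noise, and this invalidates the usual measurement error adjustment. Their algorithm MEB removes the correlation with importance weights, using only the error variance. It has $\tilde{\mathcal O}(T^{2/3})$ regret under a minimum eigenvalue condition, provided that the errors are too small to change the best action.

When errors can change the best action, no agent can match an oracle that sees the true context. The natural target is then the best policy, in a class $\Pi$, that acts on the predictions. EXP4 (Auer et al., 2002) reaches this target with regret $\mathcal O(\sqrt{KT\log|\Pi|})$, again through importance weights. But it ignores the linear model, and its bound is vacuous when $K\ge T$. This raises the question we address: *does the linear model still generalize across actions when the context is predicted, or is it necessary to randomize over all of them?*

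**Our contributions.** We show that the answer depends on the error law.

1. For Gaussian errors with known covariance, our algorithm SAB (Selection-Adjusted Bandit) has regret $T^{1/2+o(1)}$ against any finite policy class, for up to $\exp(T^{o(1)})$ actions (Theorem 2.4). The true contexts may be adversarial, and the errors may be correlated across actions. The exponent $1/2$ is optimal.
2. The proof rests on a result about selection bias alone. For every measurable rule that selects one of $K$ Gaussian scores, the expected error of the selected score can be estimated with bias $\gamma$ by a statistic of size $\mathcal O_m((\log K)^{m+2}\gamma^{-1/m})$, for every $m$ (Theorem 2.1).
3. For any bounded error law from which the agent has samples, SAB has $\tilde{\mathcal O}(\sqrt T)$ regret with no dependence on $K$, against policies whose input carries one extra copy of the error (Theorem 2.6).
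4. Against policies on the original predictions, regret of order $\sqrt{KT}$ is unavoidable for some error laws that are arbitrarily close to Gaussian (Theorem 3.1). So if only the variance is known, the price of importance weighting cannot be avoided.

### 1.1 Related work

**Bandit with noisy context.** Yun et al. (2017) obtain $T^{2/3}$ regret against the best linear rule when both the true features and the errors are i.i.d. Gaussian. For other feature laws they propose an algorithm without a regret guarantee. Kim et al. (2023) obtain a $\sqrt T$ rate for Gaussian features. Park and Faradonbeh (2022) and Jose and Moothedath (2024) also model the law of the true context, and Kirschner and Krause (2019) assume that its conditional law is revealed. Guo et al. (2023) and Guo and Xu (2026) avoid such models but use inverse probability weights. To our knowledge, ours is the first $T^{1/2+o(1)}$ bound for arbitrary true contexts and large errors that is subpolynomial in $K$ and free of the context dimension.

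**Correcting the winner's curse.** Stein's identity (Stein, 1981) corrects the bias of differentiable rules. Gupta et al. (2021) treat affine plug-in optimization rules, with variance bounds under a stability condition. Chen et al. (2025) construct a nearly unbiased welfare estimator for rules that threshold each coordinate. Theorem 2.1 requires no structure in the rule.

Its dual form compares the derivatives of two Gaussian mixtures. Jiang and Zhang (2009) proved such a comparison in one dimension by an induction over higher derivatives. Saha and Guntuboyina (2020) extended it with constants that depend on the dimension. We use a similar induction, driven by a Landau–Kolmogorov inequality for the maximum norm. Passing from such an inequality to an estimator by duality follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). The symmetry in Section 2.4 is the one behind Noisier2Noise (Moran et al., 2020) and Gaussian data fission (Leiner et al., 2023).

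**Exponential weights.** SAB combines optimistic weights on models (Zhang, 2022), the covariance-inverse estimator of Dani et al. (2007), a doubly robust residual (Dudík et al., 2011), and a polynomial weight update (Cesa-Bianchi et al., 2007). The new point is to use the algorithm's own sampled parameter as an instrument for the residual. This removes the need to estimate the reward model.

### 1.2 Notations

We write $[K]=\{1,\dots,K\}$ and $\|\cdot\|$ for the Euclidean or operator norm. For a finite array $u$, $|u|_\infty$ is its largest absolute entry. The pseudoinverse of $S$ is $S^+$, and $\mathrm{clip}_c$ is projection onto $[-c,c]$. Logarithms are natural, $C$ denotes a universal constant, and $K,T\ge2$.

## 2 Selection adjustment to bandit with noisy context

### 2.1 Problem setting

In round $t$, an adversary who knows all earlier rounds chooses a true context $x_t\in\mathbb R^n$. Let $\mathcal F_t$ be the $\sigma$-field generated by those rounds and $x_t$. The agent observes $\tilde x_t=x_t+\epsilon_t$, takes $a_t\in[K]$, and receives

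$$r_t=\langle\theta^*,\phi_t(x_t,a_t)\rangle+\eta_t,\qquad \phi_t(x,a)=M_{t,a}x+c_{t,a}\in\mathbb R^d .$$

Here $\eta_t$ has mean zero given everything that precedes it. The maps $\phi_t$ form a deterministic sequence, and $\phi_t$ is revealed in round $t$. The agent's fresh randomness in round $t$ is independent of $\mathcal F_t$ and of that round's errors.

Taking $\phi(x,a)=e_a\otimes x$ gives the reward model of Guo et al. (2023), with one parameter vector per action. Taking $x=(x^1,\dots,x^K)$ and $\phi(x,a)=x^a$ gives the *item model* of Yun et al. (2017). There each action has its own predicted features, and $K$ can be much larger than $d$.

**Assumption 1 (Boundedness).** $\|\theta^*\|\le1$, $\|\phi_t(x_t,a)\|\le1$ and $|r_t|\le1$ for all $t,a$.

**Assumption 2 (Gaussian errors).** Given $\mathcal F_t$, $\epsilon_t\sim N(0,\Sigma_t)$. The matrix $\Sigma_t\succ0$ is deterministic and revealed in round $t$. For a known $\sigma>0$, $\|M_{t,a}\Sigma_tM_{t,a}^\top\|\le\sigma^2$ for all $t,a$.

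A policy is a Borel map from $y\in\mathbb R^n$ to a distribution $\pi(\cdot|y)$ on $[K]$. It may also depend on $t$, which we suppress. Its value under a parameter $\theta$ is

$$v_t(\theta,\pi)=\mathbb E\Big[\sum_a\pi(a|\tilde x_t)\langle\theta,\phi_t(x_t,a)\rangle\,\Big|\,\mathcal F_t\Big].$$

This is linear in $\theta$, and $|v_t(\theta,\pi)|\le\|\theta\|$. The regret against a class $\Pi$ is

$$\mathrm{Regret}(T;\Pi)=\sup_{\pi\in\Pi}\mathbb E\sum_{t=1}^T\big(v_t(\theta^*,\pi)-r_t\big).$$

### 2.2 Estimation without importance weights

We want to estimate $v_t(\theta,\pi)$ from the single prediction $\tilde x_t$.

**Bias of the plug-in estimator.** The obvious candidate is

$$P_t(\theta,\pi)=\sum_a\pi(a|\tilde x_t)\langle\theta,\phi_t(\tilde x_t,a)\rangle .$$

Its bias is the expected error of the selected action. For a greedy choice among $K$ equally good items with independent $N(0,\sigma^2)$ score errors, this is about $\sigma\sqrt{2\log K}$.

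**A naive adjustment.** Stein's identity expresses the bias through the derivatives of $\pi$, which may be huge or undefined. Smoothing $\pi$ by adding noise does not solve the problem. The laws $N(x,\Sigma)$ and $N(x,(1+h)\Sigma)$ are nearly singular once $h\gg n^{-1/2}$, so very little noise can change the value of a policy by a constant.

**Our proposed estimator.** For $\gamma\in(0,1]$ define

$$\Lambda(K,\gamma)=\min_{m\in\mathbb N^+}\big(224\,m\log(K+1)\big)^{m+2}\gamma^{-1/m}.$$

**Theorem 2.1.** *Let $\epsilon\sim N(0,\Sigma)$ in $\mathbb R^n$ with $\Sigma\succ0$, and let $w_1,\dots,w_K$ satisfy $w_a^\top\Sigma w_a\le1$. For every policy $\pi$ and $\gamma\in(0,1]$, there is a Borel function $g$ with $\sup|g|\le\Lambda(K,\gamma)$ such that*

$$\sup_{x\in\mathbb R^n}\Big|\mathbb E\,g(x+\epsilon)-\mathbb E\sum_a\pi(a|x+\epsilon)\langle w_a,\epsilon\rangle\Big|\le\gamma .$$

Write $\Lambda_T=\Lambda(K,T^{-1/2})$ and $\ell=\log\log(4KT)$. Choosing $m=\lceil\sqrt{(\log T)/\ell}\rceil$ gives

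$$\Lambda_T\le\exp\big(C\ell+C\sqrt{\ell\log T}\big). \tag{2.1}$$

In particular, $\Lambda_T=T^{o(1)}$ whenever $\log K=T^{o(1)}$.

For $\|\theta\|\le1$, let $g_{t,\theta,\pi}$ be the function given by Theorem 2.1 for $\Sigma=\Sigma_t$, $w_a=M_{t,a}^\top\theta/\sigma$ and $\gamma=T^{-1/2}$. It does not depend on $x_t$. Our estimator is

$$\hat v_t(\theta,\pi)=\mathrm{clip}_{1+\sigma\Lambda_T}\big(P_t(\theta,\pi)\big)-\sigma g_{t,\theta,\pi}(\tilde x_t). \tag{2.2}$$

**Corollary 2.2.** *Under Assumptions 1 and 2, with $B=1+2\sigma\Lambda_T$,*

$$|\hat v_t(\theta,\pi)|\le B,\qquad \big|\mathbb E[\hat v_t(\theta,\pi)\mid\mathcal F_t]-v_t(\theta,\pi)\big|\le B/\sqrt T. \tag{2.3}$$

Both results are proved in Appendix A.

### 2.3 SAB: Online bandit algorithm with selection adjustment

It remains to handle the unknown $\theta^*$, which need not be identifiable. SAB keeps weights on pairs $(\theta,\pi)$. It credits each pair with the value that $\theta$ predicts for $\pi$. It then adds a multiple of the reward residual of $\theta$ on the policy actually played. For $\theta=\theta^*$ this residual is nearly centered. The multiplier is chosen so that, averaged over the weights, the residual cancels the over-prediction of the sampled pair.

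Let $\Pi$ be finite. Let $\Theta$ be a $T^{-1/2}$-net of the unit ball, contained in the ball, with $|\Theta|\le(3T)^d$. Set

$$L=1+\log|\Pi|+d\log(3T),\qquad \alpha=\frac1{6B}\sqrt{\frac{L}{(d+1)T}},\qquad z(\theta)=(1,\theta)\in\mathbb R^{d+1}.$$

**Algorithm 1: SAB.** Start with $\omega_1\equiv1$ on $\Theta\times\Pi$. For $t=1,\dots,T$:

1. Normalize $\omega_t$ to a distribution $p_t$ and draw $(\theta_t,\pi_t)\sim p_t$.
2. Observe $\tilde x_t$, act according to $\pi_t$, and observe $r_t$.
3. Put $S_t=\sum_{\theta,\pi}p_t(\theta,\pi)z(\theta)z(\theta)^\top$ and $k_t(\theta)=z(\theta)^\top S_t^+z(\theta_t)$.
4. For every pair, set
$$G_t(\theta,\pi)=\hat v_t(\theta,\pi)+k_t(\theta)\big(r_t-\hat v_t(\theta,\pi_t)\big),\qquad s_t(\theta)=\alpha B\big(1+2|k_t(\theta)|\big),$$
$$\omega_{t+1}(\theta,\pi)=\omega_t(\theta,\pi)\big(1+\alpha G_t(\theta,\pi)+4s_t(\theta)^2\big).$$

SAB only plays policies from $\Pi$, and it imposes no minimum action probability. Its regret is controlled by the quality of the value estimates. The proofs for this subsection and the next are in Appendix B.

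**Theorem 2.3.** *Let Assumption 1 hold. Suppose the estimates $\hat v_t$ satisfy (2.3) for some $B\ge1$ and, given $\mathcal F_t$, are independent of $(\theta_t,\pi_t)$. Then SAB has*

$$\mathrm{Regret}(T;\Pi)\le14B\sqrt{(d+1)TL}.$$

Combining this with Corollary 2.2 and (2.1) gives our main result.

**Theorem 2.4.** *Under Assumptions 1 and 2, for every finite class $\Pi$, SAB with the estimator (2.2) satisfies*

$$\mathrm{Regret}(T;\Pi)\le14(1+2\sigma\Lambda_T)\sqrt{(d+1)\,T\,\big(1+\log|\Pi|+d\log(3T)\big)}.$$

*If $\log K=T^{o(1)}$, this is at most $(1+\sigma)\sqrt{d(d+\log|\Pi|)}\;T^{1/2+o(1)}$.*

The bound does not involve $n$. Its exponent in $T$ cannot be improved, because $M_{t,a}=0$ gives an ordinary linear bandit. The theorem covers two benchmarks from earlier work without assuming Gaussian true contexts.

**Corollary 2.5.** *Let Assumptions 1 and 2 hold.*

*(i) In the item model, suppose $\Sigma_t\succeq\sigma_0^2I$ for a known $\sigma_0>0$, and put $H=2+2\sigma\sqrt d+1/\sigma_0$. Against all linear rules $\arg\max_a\langle u,\tilde x_t^a\rangle$, $\|u\|=1$, one can achieve regret*

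$$C(1+\sigma\Lambda_T)\,d\sqrt{T\log(KTH)}.$$

*(ii) Suppose the $x_t$ are i.i.d. from an unknown member of a given family of $N$ laws, each consistent with Assumption 1. Consider the Bayes oracle, which knows this law and $\theta^*$ and sees $\tilde x_t$. Against it, one can achieve regret*

$$C(1+\sigma\Lambda_T)\sqrt{dT(\log N+d\log(3T))}.$$

### 2.4 SAB given error samples

A validation study often provides samples of the prediction error as well as its variance. These give an explicit estimator that needs neither Gaussian nor centered errors.

**Assumption 3 (Error samples).** In round $t$ the agent also receives $\epsilon_t'$. Given $\mathcal F_t$, the vectors $\epsilon_t,\epsilon_t'$ are i.i.d., and $\|M_{t,a}\epsilon_t\|\le\sigma$ for all $a$ almost surely.

Let $\pi^+$ be the randomized policy that plays $\pi(\cdot|\tilde x_t+\epsilon'_t)$. Its value includes the average over $\epsilon_t'$. Put $\Pi^+=\{\pi^+:\pi\in\Pi\}$ and

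$$\hat v_t(\theta,\pi^+)=\sum_a\pi(a|\tilde x_t+\epsilon_t')\,\langle\theta,\phi_t(\tilde x_t-\epsilon_t',a)\rangle. \tag{2.4}$$

**Theorem 2.6.** *Under Assumptions 1 and 3, SAB run on $\Pi^+$ with the estimator (2.4) satisfies*

$$\mathrm{Regret}(T;\Pi^+)\le14(1+2\sigma)\sqrt{(d+1)TL}.$$

This bound has no dependence on $K$, but its benchmark acts on an input with twice the error variance. The next section shows that the original benchmark cannot be restored for general error laws.

## 3 Lower bound

**Theorem 3.1.** *Fix $m\in\mathbb N^+$ and $\delta>0$. There are constants $c,K_0>0$ and a sub-Gaussian law $Q$ on $\mathbb R^5$ with the following properties.*

*(i) $Q$ has the same moments as $N(0,I_5)$ up to order $m$, and is within $\delta$ of it in total variation.*

*(ii) For all $K\ge K_0$ and $T$, there are $K$ instances satisfying Assumption 1 and a class $\Pi$ of $K$ policies such that every algorithm has*

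$$\mathrm{Regret}(T;\Pi)\ge c\min\{T,\sqrt{KT}\}$$

*on one of the instances. In all of them $d=1$, and the algorithm knows $\theta^*$ and $Q$. The context has one block in $\mathbb R^5$ per action, and the blocks are i.i.d. across actions and rounds. The error blocks are i.i.d. with law $Q$ and independent of the contexts.*

The bound matches EXP4 up to a factor of order $\sqrt{\log K}$. For $K=T$ it is linear in $T$. Replacing $Q$ by $N(0,I_5)$ in the same instances allows regret $T^{1/2+o(1)}$, by Theorem 2.4. Part (ii) also holds for a bounded, centered law, so $\Pi^+$ cannot be replaced by $\Pi$ in Theorem 2.6.

The proof is in Appendix C. Each item carries a hidden label, and one label is good. A prediction reveals the label only when a good item with a negative error could be confused with a bad item with a positive error. The predictions then say almost nothing about which label is good, so the agent must try the labels one at a time. The encoding is in the spirit of the additive randomized encodings of Halevi et al. (2023).

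## 4 Discussion and conclusions

The dependence between action and error found by Guo et al. (2023) has a real statistical cost. If only moments of the error are known, it can remove all the benefit of a shared linear model. If the error is Gaussian with known covariance, it can be corrected for every policy at subpolynomial cost.

**Limitations and future directions.** Our results concern what is statistically possible. SAB enumerates $\Theta\times\Pi$, and the function in Theorem 2.1 solves an infinite-dimensional linear feasibility problem. We claim no efficient implementation. The constants in $\Lambda_T$ are large, and EXP4 has the better bound when $K$ is small. We do not know whether $\Lambda(K,\gamma)$ can be replaced by a polynomial in $\log(K/\gamma)$. It also remains open which non-Gaussian laws admit an analogue of Theorem 2.1.

## Appendix A. Analysis of the proposed estimator (2.2)

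### A.1 An interpolation inequality for the maximum norm

Let $D_1,\dots,D_K$ be derivatives along fixed vectors in $\mathbb R^n$. For a finite family $h=(h_i)_{i\in\mathcal I}$ of functions, write $Dh=(D_ah_i)_{a,i}$ and $D^2h=(D_aD_bh_i)_{a,b,i}$. Integrals are with respect to Lebesgue measure.

**Lemma A.1.** *Let the $h_i$ be real Schwartz functions. Let $q\ge2$ be an even integer with $|\mathcal I|(K+1)\le e^q$. Then*

$$\int|Dh|_\infty\le56q\Big(\int|h|_\infty\Big)^{1/2}\Big(\int|D^2h|_\infty\Big)^{1/2}.$$

*Proof.* Fix $\lambda,\delta>0$. Let $U$ be the vector with coordinates $U_i=\lambda h_i$ and $U_{(i,a)}=D_ah_i$. It has at most $e^q$ coordinates, which we index by $\nu$. Define the smooth functions

$$S=\Big(\delta^q+\sum_\nu U_\nu^q\Big)^{1/q},\qquad u_\nu=U_\nu/S,\qquad J_\nu=u_\nu^{q-1}.$$

Since $\sum_\nu u_\nu^q\le1$, Hölder's inequality gives

$$\sum_\nu|u_\nu|^{q-1}\le e,\qquad\sum_\nu u_\nu^{q-2}\le e^2. \tag{A.1}$$

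Put $W=\lambda|Dh|_\infty+|D^2h|_\infty$, so that $|D_aU_\nu|\le W$ for all $a,\nu$. Then $D_aS=\sum_\nu J_\nu D_aU_\nu$ satisfies $|D_aS|\le eW$. Hence

$$|D_aJ_\nu|=(q-1)u_\nu^{q-2}\,\frac{|D_aU_\nu-u_\nu D_aS|}{S}\le(q-1)(1+e)\,u_\nu^{q-2}\,\frac WS .$$

In the next sum, each coordinate $\nu=(i,a)$ occurs only once. So (A.1) and $e^2(1+e)<28$ give

$$\sum_{i,a}|D_aJ_{(i,a)}|\le28(q-1)\,W/S .$$

Moreover $S\ge|Dh|_\infty$ and $S\ge\lambda|h|_\infty$, which imply

$$|h|_\infty W/S\le\lambda|h|_\infty+\lambda^{-1}|D^2h|_\infty .$$

Because $S\ge\delta$, each $J_\nu$ is bounded and has bounded derivatives. We may therefore integrate by parts:

$$\begin{aligned}
\int\sum_\nu J_\nu U_\nu&=\lambda\int\sum_iJ_ih_i-\int\sum_{i,a}h_i\,D_aJ_{(i,a)}\\
&\le e\lambda\int|h|_\infty+28(q-1)\int\big(\lambda|h|_\infty+\lambda^{-1}|D^2h|_\infty\big)\\
&\le28q\int\big(\lambda|h|_\infty+\lambda^{-1}|D^2h|_\infty\big).
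\end{aligned}$$

The integrand on the left equals $\|U\|_q^q/S^{q-1}$. As $\delta\downarrow0$, it increases to $\|U\|_q\ge|Dh|_\infty$. Apply monotone convergence and take the infimum over $\lambda$. ∎

### A.2 Stability of Gaussian mixtures

In the setting of Theorem 2.1, let $\varphi$ be the density of $N(0,\Sigma)$, and take $D_a=\langle\Sigma w_a,\nabla\rangle$.

**Lemma A.2.** *For every finite signed mixture $f=\sum_js_j\varphi(\cdot-x_j)$ and every $\gamma\in(0,1]$,*

$$\int\max_a|D_af|\le\Lambda(K,\gamma)\int|f|+\gamma\sum_j|s_j|.$$

*Proof.* By homogeneity, assume $\sum_j|s_j|=1$. Fix $m\ge1$, and let $q$ be the smallest even integer that is at least $(m+1)\log(K+1)$. Then $m+1\le q\le4m\log(K+1)$. Put

$$A_k=\int\max_{a_1,\dots,a_k}|D_{a_1}\cdots D_{a_k}f| .$$

For $1\le k\le m$, apply Lemma A.1 to the $K^{k-1}$ derivatives of order $k-1$. This gives

$$A_k^2\le(56q)^2A_{k-1}A_{k+1}.$$

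We may assume $A_1>0$, and then $A_0,\dots,A_{m+1}$ are all positive. Iterating, $A_1/A_0\le(56q)^{2k}A_{k+1}/A_k$ for $0\le k\le m$. Multiplying these $m+1$ inequalities yields

$$A_1\le(56q)^mA_0^{m/(m+1)}A_{m+1}^{1/(m+1)}. \tag{A.2}$$

To bound $A_{m+1}$, let $\epsilon,\epsilon'$ be independent $N(0,\Sigma)$ vectors. For all $y,w\in\mathbb R^n$,

$$\varphi(y+\Sigma w)=\varphi(y)e^{-\langle w,y\rangle-w^\top\Sigma w/2}=\varphi(y)\,\mathbb E\,e^{-w^\top(y+\mathrm i\epsilon')}.$$

Differentiating at $w=0$ gives

$$D_{a_1}\cdots D_{a_k}\varphi(y)=(-1)^k\varphi(y)\,\mathbb E\prod_{l=1}^kw_{a_l}^\top(y+\mathrm i\epsilon'). \tag{A.3}$$

Let $R_a=|w_a^\top(\epsilon+\mathrm i\epsilon')|$. By (A.3) and the triangle inequality, $A_{m+1}\le\mathbb E\max_aR_a^{m+1}$. Each $R_a^2$ is a $\chi^2_2$ variable times a constant at most one. So $\mathbb ER_a^q\le2^{q/2}(q/2)!\le q^{q/2}$, and

$$A_{m+1}^{1/(m+1)}\le\Big(\sum_a\mathbb ER_a^q\Big)^{1/q}\le e\sqrt q .$$

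With $\Gamma=e\sqrt q\,(56q)^m$, (A.2) becomes $A_1\le\Gamma A_0^{m/(m+1)}$. If the right side exceeds $\gamma$, then $A_0^{-1/(m+1)}\le(\Gamma/\gamma)^{1/m}$. In either case,

$$A_1\le\gamma+\Gamma^{1+1/m}\gamma^{-1/m}A_0 .$$

Finally, $\Gamma^{1+1/m}\le e^2q(56q)^{m+1}\le(224\,m\log(K+1))^{m+2}$. Minimize over $m$. ∎

### A.3 Proof of Theorem 2.1

Write $\Lambda=\Lambda(K,\gamma)$ and $\beta(x)=\mathbb E\sum_a\pi(a|x+\epsilon)\langle w_a,\epsilon\rangle$. Let $\mathcal B$ be the closed ball of radius $\Lambda$ in $L^\infty(\mathbb R^n)$. It is weak-* compact, and each map $g\mapsto\mathbb Eg(x+\epsilon)$ is weak-* continuous.

Fix $x_1,\dots,x_N$. The set

$$\mathcal C=\big\{(\mathbb Eg(x_j+\epsilon))_{j\le N}:g\in\mathcal B\big\}+[-\gamma,\gamma]^N$$

is convex and compact. Its support function at $s\in\mathbb R^N$ is $\Lambda\int|f|+\gamma\sum_j|s_j|$, where $f=\sum_js_j\varphi(\cdot-x_j)$. Since $D_a\varphi(y)=-\langle w_a,y\rangle\varphi(y)$,

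$$\sum_js_j\beta(x_j)=-\int\sum_a\pi(a|y)D_af(y)\,dy\le\int\max_a|D_af| .$$

By Lemma A.2, this is at most the support function, for every $s$. Hence $(\beta(x_j))_{j\le N}\in\mathcal C$.

It follows that the weak-* closed sets $\{g\in\mathcal B:|\mathbb Eg(x+\epsilon)-\beta(x)|\le\gamma\}$, $x\in\mathbb R^n$, have the finite intersection property. By compactness they have a common element. Take a Borel representative bounded by $\Lambda$. ∎

### A.4 Proof of Corollary 2.2

The bound $|\hat v_t|\le B$ is immediate from (2.2). Condition on $\mathcal F_t$, and put $\gamma=T^{-1/2}$ and $\zeta_a=\langle w_a,\epsilon_t\rangle$. Then

$$\mathbb EP_t(\theta,\pi)=v_t(\theta,\pi)+\sigma\beta(x_t),\qquad|P_t(\theta,\pi)|\le1+\sigma\max_a|\zeta_a| .$$

Clipping therefore changes the mean by at most

$$\sigma\sum_a\mathbb E(|\zeta_a|-\Lambda_T)_+\le\sigma Ke^{-\Lambda_T^2/2}.$$

For every $m$ we have $\log(K/\gamma)\le\log K+m\gamma^{-1/m}$. Hence $\log(K/\gamma)\le\Lambda_T\le\Lambda_T^2/2$, and the clipping bias is at most $\sigma\gamma$. By Theorem 2.1, the total bias is at most $2\sigma\gamma\le B/\sqrt T$. ∎

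## Appendix B. Analysis of SAB

### B.1 Proof of Theorem 2.3

The regret is at most $2T$, so we may assume $L\le T$. Then $\alpha\le1/6$. Since $|r_t|\le1\le B$, we have $|\alpha G_t(\theta,\pi)|\le s_t(\theta)$. Every update factor is thus at least $1-s_t+4s_t^2\ge15/16$, and the weights stay positive.

Write $\langle\cdot\rangle_t$ for the average over $(\theta,\pi)\sim p_t$ with all other quantities held fixed. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $(\theta_t,\pi_t)$. Put $b=B/\sqrt T$.

**The multiplier.** The vector $z(\theta_t)$ lies in the range of $S_t$. For an affine function $h(\theta)=c^\top z(\theta)$, this gives

$$\langle k_th\rangle_t=c^\top S_tS_t^+z(\theta_t)=h(\theta_t). \tag{B.1}$$

Also $\langle k_t^2\rangle_t=z(\theta_t)^\top S_t^+z(\theta_t)$, so

$$\mathbb E\big[\langle k_t^2\rangle_t\mid\mathcal F_t\big]=\operatorname{tr}(S_t^+S_t)\le d+1. \tag{B.2}$$

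We have $\mathbb E[r_t\mid\mathcal G_t]=v_t(\theta^*,\pi_t)$. By the independence assumption, (2.3) also holds given $\mathcal G_t$. Therefore

$$\Big|\mathbb E[G_t(\theta,\pi)\mid\mathcal G_t]-v_t(\theta,\pi)-k_t(\theta)\,v_t(\theta^*-\theta,\pi_t)\Big|\le b\big(1+|k_t(\theta)|\big). \tag{B.3}$$

**The total weight.** Average (B.3) under $p_t$, and apply (B.1) to $h(\theta)=v_t(\theta^*-\theta,\pi_t)$. This gives

$$\mathbb E[\langle G_t\rangle_t\mid\mathcal G_t]\le\langle v_t\rangle_t-v_t(\theta_t,\pi_t)+v_t(\theta^*,\pi_t)+b\big(1+\langle|k_t|\rangle_t\big).$$

The first two terms cancel in expectation, because $(\theta_t,\pi_t)\sim p_t$ given $\mathcal F_t$. With (B.2), we obtain

$$\mathbb E\langle G_t\rangle_t\le\mathbb Er_t+2b\sqrt{d+1},\qquad\mathbb E\langle s_t^2\rangle_t\le9(d+1)\alpha^2B^2 .$$

Let $Z_t=\sum_{\theta,\pi}\omega_t(\theta,\pi)$. Then $\log Z_1\le L-1$ and $\log(Z_{t+1}/Z_t)\le\alpha\langle G_t\rangle_t+4\langle s_t^2\rangle_t$. Summing over $t$,

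$$\mathbb E\log Z_{T+1}\le L-1+\alpha\,\mathbb E\sum_tr_t+2\alpha B\sqrt{(d+1)T}+36(d+1)\alpha^2B^2T. \tag{B.4}$$

**The weight of the comparator.** Fix $\pi\in\Pi$ and $\theta^\circ\in\Theta$ with $\|\theta^\circ-\theta^*\|\le T^{-1/2}$. Abbreviate $Y=\alpha G_t(\theta^\circ,\pi)$ and $s=s_t(\theta^\circ)$. Note that $s$ is $\mathcal G_t$-measurable. By (B.3),

$$\mathbb E[Y\mid\mathcal G_t]\ge\alpha v_t(\theta^*,\pi)-2\alpha b\big(1+|k_t(\theta^\circ)|\big)\ge\alpha v_t(\theta^*,\pi)-2s/\sqrt T .$$

We claim that

$$\mathbb E[\log(1+Y+4s^2)\mid\mathcal G_t]\ge\alpha v_t(\theta^*,\pi)-1/T. \tag{B.5}$$

If $s\le1/2$, then $|Y+s^2|\le3s/2<1$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives $\log(1+Y+4s^2)\ge Y+s^2$. Now (B.5) follows from $s^2-2s/\sqrt T\ge-1/T$.

If $s>1/2$, then $1+Y+4s^2\ge3/2$. In this case (B.5) follows from $\log(3/2)>\alpha\ge\alpha v_t(\theta^*,\pi)$.

Summing (B.5) gives

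$$\mathbb E\log Z_{T+1}\ge\mathbb E\log\omega_{T+1}(\theta^\circ,\pi)\ge\alpha\,\mathbb E\sum_tv_t(\theta^*,\pi)-1 .$$

Comparing with (B.4) and substituting $\alpha$,

$$\mathrm{Regret}(T;\Pi)\le\frac L\alpha+36(d+1)\alpha B^2T+2B\sqrt{(d+1)T}\le14B\sqrt{(d+1)TL}.\qquad∎$$

### B.2 Proof of Corollary 2.5

(i) Let $\delta=1/(K^2TH)$. Run SAB on the linear rules indexed by a $\delta^2$-net of the unit sphere of size at most $(3/\delta^2)^d$.

Suppose unit vectors with $\|u-u'\|\le\delta^2$ select different actions $a,a'$. Then $X=\tilde x_t^a-\tilde x_t^{a'}$ satisfies $|\langle u,X\rangle|\le\delta^2\|X\|$. So either $|\langle u,X\rangle|\le\delta$ or $\|X\|\ge1/\delta$.

Fix the pair $a,a'$ and condition on $\mathcal F_t$. The variable $\langle u,X\rangle$ is Gaussian with variance at least $2\sigma_0^2$, so the first event has probability at most $\delta/\sigma_0$. By Markov's inequality, the second has probability at most $\delta(2+2\sigma\sqrt d)$. A union bound over pairs shows that the two rules disagree with probability at most $1/T$. The net thus loses at most $2$ in total, and Theorem 2.4 applies.

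(ii) For each candidate law and each $\theta\in\Theta$, include in $\Pi$ the rule that maximizes the posterior mean of $\langle\theta,\phi_t(x_t,a)\rangle$ given $\tilde x_t$. Then $|\Pi|\le N(3T)^d$. The rule for the true law and $\theta^\circ$ loses at most $2/\sqrt T$ per round, in expectation, to the Bayes oracle. Apply Theorem 2.4. ∎

### B.3 Proof of Theorem 2.6

We have $\phi_t(\tilde x_t-\epsilon_t',a)=\phi_t(x_t,a)+M_{t,a}(\epsilon_t-\epsilon'_t)$, so $|\hat v_t|\le1+2\sigma$. The bias of (2.4) is the conditional mean of

$$\sum_a\pi(a|x_t+\epsilon_t+\epsilon_t')\,\langle\theta,M_{t,a}(\epsilon_t-\epsilon_t')\rangle .$$

Swapping $\epsilon_t$ and $\epsilon_t'$ preserves their conditional law and changes the sign of this expression. The bias is therefore zero.

The proof in Appendix B.1 uses only that $v_t$ is $\mathcal F_t$-measurable, linear in $\theta$ and bounded by $\|\theta\|$, and that $\mathbb E[r_t\mid\mathcal G_t]=v_t(\theta^*,\pi_t)$. These facts hold for $\Pi^+$. So Theorem 2.3 applies with $B=1+2\sigma$. ∎

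## Appendix C. Proof of Theorem 3.1

**The error law.** Identify $\mathbb R^5$ with $\mathbb R\times\mathbb R^2\times\mathbb R^2$. Let $\xi$ be a fair bit, and let $V$ be independent of it and uniform on the unit circle. Let $Q_0$ be the law of

$$\big(\xi-\tfrac12,\ (1-\xi)V,\ \xi V\big).$$

Let $\varphi$ be the density of $N(0,I_5)$. The monomials of degree at most $m$ have an invertible Gram matrix on $[0,1]^5$. So there is a function $\psi$, equal to a polynomial on this cube and to zero elsewhere, whose moments of orders $0,\dots,m$ equal those of $N(0,I_5)-Q_0$.

For small $\kappa\in(0,1)$, the function $(1-\kappa)\varphi+\kappa\psi$ is nonnegative. Define

$$Q=\kappa Q_0+\big((1-\kappa)\varphi+\kappa\psi\big)\,dy .$$

This is a sub-Gaussian probability law with the required moments. Its total variation distance from $N(0,I_5)$ tends to zero with $\kappa$. Fix $\kappa$ so that (i) holds. An error block is drawn from $Q_0$ with probability $\kappa$, and from a density otherwise.

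**The instances.** Fix $\tau>0$, to be chosen at the end, and let $u=(1,0)$. In instance $j\in\{0,\dots,K-1\}$, each context block is generated independently as follows. Draw $I,I'$ uniformly from $\{0,\dots,K-1\}$ and $U$ uniformly from the unit circle, all independently. The block's *label* is $J=I+I'\bmod K$. With $b=\mathbf 1\{J=j\}$, the block is

$$\big(b,\ \tau Iu+(1-b)U,\ \tau I'u+bU\big).$$

The feature of an action is the first coordinate $b$ of its block. Put

$$p=\kappa/128,\qquad K_0=4/p,\qquad\theta^*=\Delta:=\tfrac p4\min\{1,\sqrt{K/T}\}.$$

Rewards take the values $\pm1$, with mean $\Delta b$.

Call a block *open* if its error comes from $Q_0$ and $\xi\ne b$. Otherwise call it *closed*. A block is open with probability $\kappa/2$, whatever the values of $I,I'$. In both open cases the prediction has the form

$$\big(\tfrac12,\ \tau Iu+U_1,\ \tau I'u+U_2\big),$$

with $U_1,U_2$ independent and uniform on the circle. A closed block almost surely has first coordinate different from $1/2$. Distinct circles meet in at most two points. So almost surely the prediction shows whether the block is open and, if it is, determines its label.

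**Closed blocks hide the label.** Define the *ideal* instance $j$ by one change. In a closed block, form the prediction from a fresh independent copy of $(I,I')$, keeping $b$ as it was. We claim that the total variation distance between the real and ideal laws of the pair $(b,\text{prediction})$ tends to zero as $\tau\to0$. Condition on $b$ and on which of the following cases occurs.

- The error comes from $Q_0$ and $b=\xi=0$. The prediction is $(-\frac12,\ \tau Iu+U+V,\ \tau I'u)$. The sum $U+V$ has a density on $\mathbb R^2$. By continuity of translation in $L^1$, deleting $\tau Iu$ changes the law by $o(1)$. Only $I'$ then remains, and it is uniform and independent of $J$. So the real and ideal laws agree after the deletion.
- The error comes from $Q_0$ and $b=\xi=1$. The same argument applies with the two planar components exchanged.
- The error comes from the density. Both shifts can be deleted at cost $o(1)$, after which the laws agree.

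This proves the claim.

**Regret in the ideal instances.** The law of a predicted block no longer depends on $j$. On closed blocks, neither does its joint law with $b$. Hence the posterior mean of $b$ given a predicted block $y$ is

$$\mu_j(y)=\mu(y)+\mathbf 1\{y\text{ is open with label }j\},$$

where $\mu$ does not depend on $j$ and vanishes on open blocks. Since $\mathbb E\mu\le\mathbb Eb=1/K$, we have $\mathbb P(\mu>1/2)\le2/K$.

Let $\pi^j$ select a block that maximizes $\mu_j$, and let $\Pi=\{\pi^j\}_j$. Given the past and the current prediction, the expected loss of any action relative to $\pi^j$ is nonnegative in instance $j$.

Consider the event that exactly one block is open with label $j$ and all the others have $\mu\le1/2$. Since $K\ge6$, its probability is at least

$$K\cdot\frac\kappa{2K}\Big(1-\frac3K\Big)^{K-1}\ge\frac\kappa{128}=p .$$

On this event, choosing any other block loses at least $\Delta/2$. Let $N_j$ count the rounds in which the algorithm chooses an open block with label $j$. Its regret against $\pi^j$ in ideal instance $j$ is then at least

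$$\tfrac\Delta2\big(pT-\mathbb E_jN_j\big). \tag{C.1}$$

We finish with the change of measure of Auer et al. (2002). Let $\mathbb P_j$ be the law of the algorithm's observations and actions in ideal instance $j$. Let $\mathbb P_\circ$ have the same prediction law, but reward mean $\Delta\mu$ in place of $\Delta\mu_j$. By the chain rule,

$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_j)=-\tfrac12\log(1-\Delta^2)\,\mathbb E_\circ N_j\le\Delta^2\,\mathbb E_\circ N_j .$$

Since $\sum_jN_j\le T$, Pinsker's and Jensen's inequalities give

$$\frac1K\sum_j\mathbb E_jN_j\le\frac TK+T\Delta\sqrt{\frac T{2K}}\le\frac{pT}2 .$$

By (C.1), some ideal instance has regret at least $\Delta pT/4=(p^2/16)\min\{T,\sqrt{KT}\}$. This holds for every $\tau>0$.

**Return to the real instances.** In both versions, the regret against $\pi^j$ is the expectation of $\Delta\sum_t(b_{t,\pi^j(\tilde x_t)}-b_{t,a_t})$. This quantity is bounded by $\Delta T$ in absolute value. There are only $KT$ blocks, so by the claim we can choose $\tau$ such that the real and ideal experiments are within $p/16$ in total variation, for every $j$ and every algorithm. The two regrets then differ by at most $\Delta pT/8$. This proves (ii) with $c=p^2/32$.

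The same proof with $Q=Q_0$ and $\kappa=1$ gives (ii) for a bounded, centered error law. ∎
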